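\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\tY}{\tilde{Y}}

\title{Empirical Risk Minimization under Random Censorship:\\ A Short Proof by Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A duration $Y$ is to be predicted from a covariate $X\in\RR^d$, on the basis of $n$ right censored observations. Ausset, Cl\'emen\c{c}on and Portier bounded the excess risk of the rule that minimizes an empirical risk weighted by a conditional Kaplan-Meier estimator with bandwidth $h$. Their proof expands the weights to the second order and controls several degenerate $U$-processes. We give a short proof that needs no expansion, no $U$-statistic and no uniform convergence result for the estimator. It rests on one deterministic fact: the Kaplan-Meier product is a Lipschitz function of the masses given to the observations. The fluctuations of the weighted risk then follow from the usual ghost sample argument, with the bounded differences inequality in place of Hoeffding's, and its bias is obtained by deleting one observation at a time. Under the original bandwidth condition, we obtain an excess risk of order $\sqrt{\log(4/\epsilon)/n}+1/(nh^d)+h^2$ with probability $1-\epsilon$. This is the original bound, with a logarithmic factor removed from the second term.
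\end{abstract}

\section{Introduction}\label{sec:intro}

In least squares regression, Empirical Risk Minimization (ERM) selects from a class $\mathcal F$ a rule $f$ that minimizes the average of the losses $(Y_i-f(X_i))^2$ over a training sample. For a bounded class of losses of {\sc VC} type, its analysis takes a few lines. One introduces an independent ghost sample, exchanges observations at random between the two samples, and applies Hoeffding's inequality and chaining. The excess risk is found to be of order $1/\sqrt n$.

When $Y$ is a duration, one often observes only $\tY=\min\{Y,C\}$ and $\delta=\I\{Y\le C\}$, where $C$ is a censoring time. The usual remedy is to divide each uncensored loss by an estimate of its probability of being uncensored. If the law of $C$ depends on $X$, a natural estimate is the kernel Kaplan-Meier estimator of \citet{Beran81}. \citet{ACP19} proved that minimizers of the resulting \emph{Kaplan-Meier risk} have, with probability greater than $1-\epsilon$, an excess risk at most
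\begin{equation}\label{eq:ACP}
M_1\left(\sqrt{\frac{\log(M_2/\epsilon)}{n}}+\frac{|\log(\epsilon h^{d/2})|}{nh^d}+h^2\right),
\end{equation}
whenever the bandwidth satisfies $h\le h_0$ and $nh^d\ge M_3|\log(\epsilon h^{d/2})|$. The point of the result is that each weight has a stochastic error of order $(nh^d)^{-1/2}$, and that only the square of this error appears in \eqref{eq:ACP}. To capture the cancellation, they establish a uniform bound for Beran's estimator, expand the weights to the second order, and split the terms obtained into i.i.d.\ averages and degenerate $U$-processes of degrees two and three. Each $U$-process calls for a variance bound, an entropy bound and the inequality of \citet{Major06}.

We show here that the short argument of the uncensored case still works. Let $w_{ik}=K_h(X_i-X_k)/n$ be the mass that the kernel gives to observation $k$ in the computation of the $i$-th weight. Deleting observation $k$ changes that weight by $O(w_{ik})$. A single $w_{ik}$ may be of order $1/(nh^d)$, but the rows and columns of the matrix $(w_{ik})$ have bounded sums. An observation thus has no more influence on the Kaplan-Meier risk than it has on an ordinary average, up to a constant, and the fluctuations are of order $1/\sqrt n$. The term $1/(nh^d)$ comes from the expectation alone, where it appears as $\sum_k\E[w_{ik}^2]$. The only inequalities we quote are those of Chernoff, McDiarmid and Dudley.

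Section~\ref{sec:prel} sets out the model, discusses earlier work and states the stability property. Section~\ref{sec:main} derives the excess risk bound, and Section~\ref{sec:conclusion} contains some closing remarks. The proofs of the three main steps are in the Appendix.

\section{Background - Preliminaries}\label{sec:prel}

We write $\I\{\mathcal E\}$ for the indicator of an event, $a_+=\max\{a,0\}$, and $\|\cdot\|$ for the Euclidean norm. The left limit of a survival function $S$ at $t$ is $S(t-)$, with $S(0-)=1$.

\subsection{The Statistical Framework}

The input $X\in\RR^d$ has a density $g$. The duration $Y\ge0$ and the censoring time $C>0$ have conditional survival functions $S_Y(\cdot\mid x)$ and $S_C(\cdot\mid x)$ given $X=x$. The sample $\mathcal D_n$ consists of $n\ge2$ independent copies $(X_i,\tY_i,\delta_i)$ of $(X,\tY,\delta)$. We set
\[
H(u\mid x)=\PP\{\tY>u\mid X=x\},\qquad H_0(u\mid x)=\PP\{\tY>u,\ \delta=0\mid X=x\}.
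\]
The hypotheses below are compared with those of \citet{ACP19} in Remark~\ref{rem:compare}.

\begin{assumption}\label{hyp:ind}
Given $X$, the variables $Y$ and $C$ are independent. Moreover, $\PP\{Y=C\}=0$.
\end{assumption}

\begin{assumption}\label{hyp:smooth}
For every $u\ge0$, the maps $x\mapsto H(u\mid x)g(x)$ and $x\mapsto H_0(u\mid x)g(x)$ have an $L$-Lipschitz gradient on $\RR^d$.
\end{assumption}

\begin{assumption}\label{hyp:dens}
There is a finite constant $\bar g$ such that $g\le\bar g$.
\end{assumption}

Neither $Y$ nor $C$ is required to be continuous, so the sample may contain ties. The kernel $K$ is a bounded symmetric probability density on $\RR^d$ with a finite second moment. We put $K_h(x)=h^{-d}K(x/h)$ and $C_0=L\int\|z\|^2K(z)\,dz$.

\medskip
\noindent{\bf Integration domain.} Fix $b>0$ and a Borel subset $\mathcal K$ of
\[
\Gamma_b=\{(t,x)\in\RR_+\times\RR^d:\ \min\{S_Y(t\mid x),S_C(t\mid x),g(x)\}\ge b\}.
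\]
We discard from $\Gamma_b$ the negligible set of those $x$ for which, given $X=x$, the variables $Y$ and $C$ fail to be independent or to satisfy $Y\ne C$ and $C>0$ almost surely. The risk of a rule $f$ is
\[
R(f)=\E\left[(Y-f(X))^2\,\I\{(Y,X)\in\mathcal K\}\right]
=\E\left[\frac{\delta(\tY-f(X))^2}{S_C(\tY-\mid X)}\,\I\{(\tY,X)\in\mathcal K\}\right].
\]
The two expressions agree because $\tY=Y$ when $\delta=1$, and
\begin{equation}\label{eq:ipcw}
\E[\delta\mid X,Y]=S_C(Y-\mid X).
\end{equation}

\noindent{\bf Weighted empirical risk.} Consider points $(y_k,e_k)\in\RR_+\times\{0,1\}$, $1\le k\le m$, carrying masses $w=(w_1,\dots,w_m)\in\RR_+^m$. The mass at risk, the censored mass and the product of \citet{KM58} for the censoring time are
\[
r_w(s)=\sum_kw_k\I\{y_k\ge s\},\quad c_w(s)=\sum_kw_k\I\{y_k=s,\ e_k=0\},\quad
S_w(t)=\prod_{s\le t}\left(1-\frac{c_w(s)}{r_w(s)}\right),
\]
with $0/0=0$. Giving mass zero to a point amounts to deleting it. Take the points $(\tY_k,\delta_k)$, $k\le n$, and the masses
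\begin{equation}\label{eq:wik}
w^{(i)}=(w_{ik})_{k\le n},\qquad w_{ik}=\frac1nK_h(X_i-X_k)\,\I\{k\ne i\}.
\end{equation}
Then $S_{w^{(i)}}$ is the leave-one-out Beran estimator $\hat S^{(i)}_{C,n}(\cdot\mid X_i)$. The Kaplan-Meier risk is
\[
\widetilde R_n(f)=\frac1n\sum_{i=1}^n\frac{\delta_i(\tY_i-f(X_i))^2}{\hat S^{(i)}_{C,n}(\tY_i-\mid X_i)}\,\I\{(\tY_i,X_i)\in\mathcal K\},
\]
where a term with $(\tY_i,X_i)\notin\mathcal K$ counts as zero.

\medskip
\noindent{\bf Related work.} The closest work is \citet{ACP19}, from which the estimator and the theorem are taken. It was published in revised form as \citet{ACP22}. Our comparisons refer to the 2019 text, and we know of no proof of \eqref{eq:ACP} by other authors. The asymptotic theory of such weighted averages goes back to \citet{Stute96}, and to \citet{Lopez11} and \citet{LPV13} for covariate-dependent censoring. Short nonasymptotic arguments are available if one accepts the uniform error of the censoring estimator in the bound, as in \citet{GK17}. For Beran's estimator this error is of order $(nh^d)^{-1/2}$ up to a logarithm \citep{Dabrowska89}, which does not give \eqref{eq:ACP}.

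The ingredients of our proof are classical. The ghost sample is due to \citet{VC71} and the entropy bound to \citet{Dudley67}. Using stability twice, for concentration and for a leave-one-out evaluation of the mean, is the scheme of \citet{BE02}, which builds on \citet{DW79}. Concentration of a stable statistic over the random splits of a fixed sample is used by \citet{EP06} and, for pairwise exchanges, by \citet{FF26}. \citet{MP19} symmetrize nonlinear statistics under conditions on their first and second differences; first differences suffice here. \citet{CSA22} use the stability of a nuisance estimator to avoid sample splitting in asymptotic inference with orthogonal moments. On the survival side, \eqref{eq:derivative} is a finite-sample form of the influence function of \citet{Reid81}, and \eqref{eq:duhamel} is a form of Duhamel's equation \citep{GJ90}, from which the expansion of \citet{ACP19} also starts. Our contribution is to combine these tools so that no linearization is needed.

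\subsection{Preliminary Results}

The product $S_w$ is well behaved up to time $t$ as long as the mass at risk $r_w(t)$ is not too small and the total mass $r_w(0)$ is not too large. Set $\alpha=b^3/16$ and $D=4\bar g$, and introduce the cutoff
\[
\chi_t(w)=\min\left\{1,\ \left(\frac{r_w(t)}{\alpha}-1\right)_+,\ \left(2-\frac{r_w(0)}{D}\right)_+\right\}.
\]
It equals $1$ exactly when $r_w(t)\ge2\alpha$ and $r_w(0)\le D$. For $t\ge0$ and $s\in[0,t)$, define
\[
W_t(w)=\frac{\chi_t(w)}{S_w(t-)},\qquad U_{t,s}(w)=\frac{\chi_t(w)}{r_w(s)S_w(s)},
\]
both being zero when $\chi_t(w)=0$. The first is a truncated inverse censoring weight. The second is used only for the bias; note that it is nondecreasing in $s$.

\begin{proposition}[Stability]\label{prop:stab}
There is a constant $\beta$, depending only on $\alpha$ and $D$, such that, whatever the points $(y_k,e_k)_{k\le m}$, the functions $W_t$ and $U_{t,s}$ take their values in $[0,\beta]$ and are $\beta$-Lipschitz on $\RR_+^m$ for the $\ell_1$ norm.
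\end{proposition}

The proof, in Appendix~\ref{app:stab}, is a telescoping sum.

\section{Generalization Bounds through Stability}\label{sec:main}

As in \citet{ACP19}, we study the process
\[
Z_n(\varphi)=\frac1n\sum_{i=1}^n\frac{\delta_i\varphi(\tY_i,X_i)}{\hat S^{(i)}_{C,n}(\tY_i-\mid X_i)}-\E[\varphi(Y,X)],\qquad\varphi\in\Phi,
\]
for a general class $\Phi$ of measurable functions on $\RR_+\times\RR^d$.

\begin{assumption}\label{hyp:support}
Every $\varphi\in\Phi$ vanishes outside $\mathcal K$.
\end{assumption}

\begin{assumption}\label{hyp:vc}
The functions in $\Phi$ are bounded in absolute value by $M_\Phi$, and their covering numbers satisfy $\mathcal N(\Phi,L_2(Q),\eta)\le(AM_\Phi/\eta)^v$ for every probability measure $Q$ and every $\eta\in(0,1)$. The class is separable, so that suprema may be computed over a countable subclass.
\end{assumption}

From now on, a \emph{constant} is a positive number that depends only on $A$, $v$, $M_\Phi$, $\bar g$, $L$, $K$ and $b$. The letter $M$ denotes a constant whose value may change between occurrences. We always take $h$ small enough that $C_0h^2\le b^3/2$, and we set
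\[
q=\exp(-\kappa nh^d),\qquad\kappa=\min\{b^3/32,\ 2\bar g/3\}/\|K\|_\infty.
\]

\noindent{\bf Truncation.} Consider the bounded statistic
\[
F_n(\varphi)=\frac1n\sum_{i=1}^n\delta_i\varphi(\tY_i,X_i)\,W_{\tY_i}(w^{(i)}).
\]
Let $\mathcal E_n$ be the event that $\chi_{\tY_i}(w^{(i)})=1$ for every $i$ with $(\tY_i,X_i)\in\mathcal K$. Chernoff's bound (Lemma~\ref{lem:mass}), applied conditionally on each observation in turn, gives $\PP(\mathcal E_n^c)\le2nq$. On $\mathcal E_n$ the process $Z_n$ is well defined and the truncation has no effect, so that
\begin{equation}\label{eq:decomp}
Z_n(\varphi)=\underbrace{F_n(\varphi)-\E[F_n(\varphi)]}_{V_n(\varphi)}+\underbrace{\E[F_n(\varphi)]-\E[\varphi(Y,X)]}_{B_n(\varphi)}.
\end{equation}
The two terms are bounded in Appendices~\ref{app:fluct} and~\ref{app:bias}, in both cases by means of Proposition~\ref{prop:stab}.

\begin{proposition}[Fluctuations]\label{prop:fluct}
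Under Assumptions \ref{hyp:ind}--\ref{hyp:vc}, for every $\epsilon\in(0,1)$, with probability at least $1-\epsilon/2-2n^2q$,
\[
\sup_{\varphi\in\Phi}|V_n(\varphi)|\le M\sqrt{\frac{\log(4/\epsilon)}{n}}.
\]
\end{proposition}

\begin{proposition}[Bias]\label{prop:bias}
Under Assumptions \ref{hyp:ind}--\ref{hyp:vc},
\[
\sup_{\varphi\in\Phi}|B_n(\varphi)|\le M\left(\frac1{nh^d}+h^2\right).
\]
\end{proposition}

Adding the two bounds gives the main result.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{hyp:ind}--\ref{hyp:vc}, there are constants $h_0\le e^{-2}$, $M_1$ and $M_3$ with the following property. If $n\ge2$, $\epsilon\in(0,1)$, $h\le h_0$ and $nh^d\ge M_3|\log(\epsilon h^{d/2})|$, then, with probability greater than $1-\epsilon$,
\begin{equation}\label{eq:unif}
\sup_{\varphi\in\Phi}|Z_n(\varphi)|\le\frac{M_1}{2}\left(\sqrt{\frac{\log(4/\epsilon)}{n}}+\frac1{nh^d}+h^2\right).
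\end{equation}
In particular, suppose that $\Phi$ consists of the losses $(y-f(x))^2\,\I\{(y,x)\in\mathcal K\}$, $f\in\mathcal F$. Then, on the same event, every minimizer $\tilde f_n$ of $\widetilde R_n$ over $\mathcal F$ satisfies
\begin{equation}\label{eq:excess}
0\le R(\tilde f_n)-\inf_{f\in\mathcal F}R(f)\le M_1\left(\sqrt{\frac{\log(4/\epsilon)}{n}}+\frac1{nh^d}+h^2\right).
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:decomp} and the two propositions, \eqref{eq:unif} fails with probability at most $\epsilon/2+2n^2q+2nq\le\epsilon/2+3n^2q$. Put $N=nh^d$ and take $M_3=10/\kappa$, so that $e^{-\kappa N/2}\le(\epsilon h^{d/2})^5$. Since $N^2e^{-\kappa N/2}\le8/\kappa^2$,
\[
3n^2q=3h^{-2d}N^2e^{-\kappa N}\le24\kappa^{-2}h^{d/2}\epsilon,
\]
which is less than $\epsilon/2$ if $h_0$ is small enough. This proves \eqref{eq:unif}. If $\varphi$ is the loss of $f$, then $Z_n(\varphi)=\widetilde R_n(f)-R(f)$. Hence $R(\tilde f_n)-R(f)\le2\sup_{\Phi}|Z_n|$ for every $f\in\mathcal F$, which gives \eqref{eq:excess}.
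\end{proof}

As $h\le e^{-2}$ implies $|\log(\epsilon h^{d/2})|\ge1$, the theorem contains \eqref{eq:ACP}, with $M_2=4$ and for the same range of $(n,h,\epsilon)$. The choice $h=n^{-1/(d+2)}$ gives the rate $O_{\PP}(n^{-1/2}+n^{-2/(d+2)})$. For $d\le2$ this is $O_{\PP}(n^{-1/2})$, with no logarithmic loss.

\begin{remark}[Comparison with the original statement]\label{rem:compare}
The H\"older condition of \citet{ACP19} implies Assumption~\ref{hyp:smooth}, with $L$ multiplied by $\sqrt d$. Their {\sc VC} condition on the kernel is not needed here. Three conventions that they use tacitly have been made explicit.
\begin{itemize}
\item[(i)] They write the excess risk as $|R(\tilde f_n)-R(f^\star)|$ and bound it through $R(\tilde f_n)-\inf_{\mathcal F}R\le2\sup_{\mathcal F}|\widetilde R_n-R|$. Thus $R(f^\star)$ stands for $\inf_{\mathcal F}R$. For any other reference rule, the approximation error $|\inf_{\mathcal F}R-R(f^\star)|$ has to be added, as a one-element class $\mathcal F$ shows.
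\item[(ii)] The finiteness of the second moment of $K$, and the dependence of the constants on $L$, enter their proof through its smoothing constant $C_0$, as they enter ours.
\item[(iii)] Their lemmas on survival functions take $S_C(0\mid x)=1$, that is, $C>0$. An atom of $C$ at the origin can be allowed if Assumption~\ref{hyp:smooth} also holds for $u<0$: apply the theorem to $(Y+1,C+1)$.
\end{itemize}
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The Kaplan-Meier risk can be analysed like an ordinary empirical risk, although its terms are dependent and its weights converge slowly. Each term of \eqref{eq:excess} has its own source: symmetrization gives $n^{-1/2}$, deleting one observation gives $1/(nh^d)$, and smoothing gives $h^2$. The class $\Phi$ enters only through its envelope and its uniform entropy integral, so the proof applies unchanged to any bounded separable class for which this integral is finite. Like the original result, ours concerns a domain on which the survival functions and the density stay away from zero.

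\appendix

\section{Auxiliary Lemmas}\label{app:aux}

\noindent{\bf Standard inequalities.} We quote three textbook results. The first two are Theorems 2.3 and 3.1 of \citet{McDiarmid98}. The third is Corollary 2.2.5 of \citet{VW96}, combined with their Lemma 2.2.1.

\begin{lemma}\label{lem:standard}
\leavevmode
\begin{itemize}
\item[(i)] {\rm(Chernoff)} Let $V$ be a sum of independent variables with values in $[0,a]$, and let $\mu>0$. If $\E V\le\mu$, then $\PP\{V\ge2\mu\}\le e^{-\mu/(3a)}$. If $\E V\ge\mu$, then $\PP\{V\le\mu/2\}\le e^{-\mu/(8a)}$.
\item[(ii)] {\rm(McDiarmid)} Let $T$ be a function of $n$ independent variables that moves by at most $c_j$ when only the $j$-th one is changed. Then $\PP\{|T-\E T|>s\}\le2\exp(-2s^2/\sum_jc_j^2)$ for all $s>0$.
\item[(iii)] {\rm(Dudley)} Let $(T_\theta)$ be a process indexed by a countable pseudometric space $(\Theta,\varrho)$, such that $\PP\{|T_\theta-T_{\theta'}|>s\}\le2\exp(-s^2/(2\sigma^2\varrho(\theta,\theta')^2))$ for all $\theta,\theta'$ and $s>0$. If $\int_0^{\operatorname{diam}\Theta}\sqrt{\log(1+\mathcal N(\Theta,\varrho,\eta))}\,d\eta\le\gamma$, then, for a universal constant $M_0$,
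\[
\E\exp\left(\frac{\sup_{\theta,\theta'}|T_\theta-T_{\theta'}|^2}{(M_0\sigma\gamma)^2}\right)\le2.
\]
\end{itemize}
\end{lemma}

\noindent{\bf Kernel averages.} The next two facts concern a single point $x$.

\begin{lemma}\label{lem:smooth}
Let $J\subset(0,\infty)$ be an interval, and let $\mathcal B$ be one of the events $\{\tY\in J\}$ and $\{\tY\in J,\ \delta=0\}$. For every $x\in\RR^d$,
\[
\bigl|\E[K_h(x-X)\I\{\mathcal B\}]-g(x)\PP\{\mathcal B\mid X=x\}\bigr|\le C_0h^2.
\]
\end{lemma}

\begin{proof}
If $J=(u,\infty)$ with $u\ge0$, the difference is $\int K(z)\{p(x-hz)-p(x)\}\,dz$, where $p$ is one of the functions in Assumption~\ref{hyp:smooth}. Since $\int zK(z)\,dz=0$, Taylor's formula bounds it by $C_0h^2/2$ in absolute value. Taking limits extends this bound to $J=[u,\infty)$ with $u>0$. Every other interval is the difference of two such half-lines.
\end{proof}

\begin{lemma}\label{lem:mass}
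Let $(X_k,\tY_k)_{k\ge1}$ be independent copies of $(X,\tY)$, let $x\in\RR^d$, and put $w_k=K_h(x-X_k)/n$. For every $m\le2n$, we have $\PP\{\sum_{k\le m}w_k>D\}\le q$. If $(t,x)\in\Gamma_b$, we also have $\PP\{\sum_{k\le n-1}w_k\I\{\tY_k\ge t\}<2\alpha\}\le q$.
\end{lemma}

\begin{proof}
The summands lie in $[0,\|K\|_\infty/(nh^d)]$. The first sum has mean at most $2\bar g=D/2$. On $\Gamma_b$ we have $g(x)H(t\mid x)=g(x)S_Y(t\mid x)S_C(t\mid x)\ge b^3$. By Lemma~\ref{lem:smooth}, the second sum thus has mean at least $\frac{n-1}{n}(b^3-C_0h^2)\ge b^3/4=4\alpha$. Apply Lemma~\ref{lem:standard}(i).
\end{proof}

\section{Proof of Proposition \ref{prop:stab}}\label{app:stab}

We first work on the convex set $\mathcal C=\{w\in\RR_+^m:\ r_w(t)\ge\alpha,\ r_w(0)\le2D\}$. Number the points by increasing $y_k$, placing censored points first in case of ties. Let $\rho_j=\sum_{k>j}w_k$ and let $p$ be the number of points with $y_k<t$, so that $\rho_0=r_w(0)$ and $\rho_p=r_w(t)$. The factor $1-c_w(s)/r_w(s)$ is the product of the ratios $\rho_j/\rho_{j-1}$ over the points censored at time $s$. Hence $S_w(t-)$, and $S_w(s)$ for each $s<t$, are of the form
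\[
\Pi(w)=\prod_{j\in\mathcal J}\frac{\rho_j}{\rho_{j-1}},
\]
for a set $\mathcal J\subset\{1,\dots,p\}$ that does not depend on $w$. All the ratios are at most $1$, so $\Pi\ge\rho_p/\rho_0\ge\alpha/(2D)$. Moreover,
\begin{equation}\label{eq:derivative}
\frac{\partial\log\Pi}{\partial w_k}=\sum_{j\in\mathcal J,\ j<k}\left(\frac1{\rho_j}-\frac1{\rho_{j-1}}\right)-\frac{\I\{k\in\mathcal J\}}{\rho_{k-1}}.
\end{equation}
The sum has nonnegative terms and telescopes when extended to all $j\le p$. The right-hand side is therefore the difference of two numbers in $[0,1/\rho_p]$, and is at most $1/\alpha$ in absolute value. It follows that, on $\mathcal C$, the function $1/\Pi$ is bounded by $2D/\alpha$ and is $(2D/\alpha^2)$-Lipschitz. Likewise, for $s<t$, the function $1/r_w(s)$ is bounded by $1/\alpha$ and is $\alpha^{-2}$-Lipschitz on $\mathcal C$.

Thus $W_t$ and $U_{t,s}$ are of the form $\chi_t\ell$, where $\ell\ge0$ is bounded and Lipschitz on $\mathcal C$, with bounds depending only on $\alpha$ and $D$. The cutoff $\chi_t$ takes its values in $[0,1]$, is $\max\{1/\alpha,1/D\}$-Lipschitz on $\RR_+^m$, and vanishes outside $\mathcal C$. The Lipschitz bound for $\chi_t\ell$ is then clear for two points in $\mathcal C$ or two points outside $\mathcal C$. If $w\in\mathcal C$ and $w'\notin\mathcal C$, the increment equals $\ell(w)|\chi_t(w)-\chi_t(w')|$, and the bound holds again. \qed

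\section{Proof of Proposition \ref{prop:fluct}}\label{app:fluct}

Add a ghost sample, indexed by $n+1,\dots,2n$, and define $w_{ik}$ by \eqref{eq:wik} for all $i,k\le2n$. This matrix is symmetric. By Lemma~\ref{lem:mass}, applied conditionally on each $X_i$, the event
\[
\mathcal A=\Bigl\{\sum_{k\le2n}w_{ik}\le D\ \text{ for all }i\le2n\Bigr\}
\]
satisfies $\PP(\mathcal A^c)\le2nq$. Write $\varphi_i=\varphi(\tY_i,X_i)$, and let $Q$ be the empirical distribution of the $2n$ pairs $(\tY_i,X_i)$. For $I\subset\{1,\dots,2n\}$, set
\[
F_I(\varphi)=\frac1n\sum_{i\in I}\delta_i\varphi_i\,W_{\tY_i}\bigl((w_{ik}\I\{k\in I\})_{k\le2n}\bigr),\qquad
\Delta_I=\sup_{\varphi\in\Phi}|F_I(\varphi)-F_{I^c}(\varphi)|.
\]
For $I_0=\{1,\dots,n\}$ we have $F_{I_0}=F_n$, and $F_{I_0^c}$ is an independent copy of $F_n$.

\medskip
\noindent{\bf Influence of one observation.} Let $\varphi$ be any function. By Proposition~\ref{prop:stab}, adding an index $k$ to $I$, or removing it, changes $F_I(\varphi)$ by at most
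\[
a_k=\frac\beta n\Bigl(|\varphi_k|+\sum_{i\le2n}w_{ik}|\varphi_i|\Bigr),
\]
whatever $I$ is. On $\mathcal A$, the Cauchy-Schwarz inequality gives Schur's bound
\[
\sum_k\Bigl(\sum_iw_{ik}|\varphi_i|\Bigr)^2\le D\sum_k\sum_iw_{ik}\varphi_i^2\le D^2\sum_i\varphi_i^2,
\]
and therefore
\begin{equation}\label{eq:influence}
\sum_{k\le2n}a_k^2\le\frac{2\beta^2(1+D)^2}{n}\,\|\varphi\|^2_{L_2(Q)}.
\end{equation}

\noindent{\bf Random exchanges.} Fix a double sample in $\mathcal A$. Let $I$ contain one index from each pair $\{j,n+j\}$, chosen by independent fair coins, and put $T(\varphi)=F_I(\varphi)-F_{I^c}(\varphi)$. Since $I$ and $I^c$ have the same law, $T(\varphi)$ is centred. Turning over the $j$-th coin changes it by at most $c_j=2(a_j+a_{n+j})$, and $\sum_jc_j^2\le8\sum_ka_k^2$. By \eqref{eq:influence} and Lemma~\ref{lem:standard}(ii), the probability with respect to the coins satisfies
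\[
\PP_I\{|T(\varphi)|>s\}\le2\exp\left(-\frac{s^2}{2\sigma^2\|\varphi\|^2_{L_2(Q)}}\right),\qquad\sigma=\frac{2\beta(1+D)}{\sqrt n}.
\]
As $T$ is linear in $\varphi$, this also bounds the increments $T(\varphi)-T(\varphi')$. Lemma~\ref{lem:standard}(iii) thus applies to $\Phi\cup\{0\}$ with the $L_2(Q)$ distance. By Assumption~\ref{hyp:vc}, the entropy integral is bounded by a constant, so $\E_I\exp(n\Delta_I^2/M^2)\le2$.

We now integrate over the double sample. Exchanging observations within pairs preserves both its law and the event $\mathcal A$, so $\Delta_I\I\{\mathcal A\}$ has the same law as $\Delta_{I_0}\I\{\mathcal A\}$. Hence
\begin{equation}\label{eq:orlicz}
\E\exp\bigl(n\Delta_{I_0}^2\I\{\mathcal A\}/M^2\bigr)\le2.
\end{equation}

\noindent{\bf Removing the ghost sample.} We have $V_n(\varphi)=\E[F_{I_0}(\varphi)-F_{I_0^c}(\varphi)\mid\mathcal D_n]$ and $\Delta_{I_0}\le2\beta M_\Phi$, so
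\[
\sup_{\varphi\in\Phi}|V_n(\varphi)|\le\E[\Delta_{I_0}\I\{\mathcal A\}\mid\mathcal D_n]+2\beta M_\Phi\,\PP(\mathcal A^c\mid\mathcal D_n).
\]
By Jensen's inequality, \eqref{eq:orlicz} remains true when $\Delta_{I_0}\I\{\mathcal A\}$ is replaced by its conditional expectation. By Markov's inequality, the first term then exceeds $M\sqrt{\log(4/\epsilon)/n}$ with probability at most $\epsilon/2$, and the second exceeds $2\beta M_\Phi/n$ with probability at most $n\PP(\mathcal A^c)\le2n^2q$. Since $1/n\le\sqrt{\log(4/\epsilon)/n}$, the result follows. \qed

\section{Proof of Proposition \ref{prop:bias}}\label{app:bias}

Fix $(t,x)\in\Gamma_b$. Write $S=S_C(\cdot\mid x)$, and let $G$ be the law of $C$ given $X=x$. Give the points $(\tY_k,\delta_k)$, $k\le n-1$, the masses $w_k=K_h(x-X_k)/n$, and set $\overline W(t,x)=\E[W_t(w)]$. The terms of $F_n(\varphi)$ are identically distributed. Conditioning the last one on the $n$-th observation and using \eqref{eq:ipcw}, we get
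\[
B_n(\varphi)=\E\Bigl[\varphi(Y,X)\bigl\{S_C(Y-\mid X)\overline W(Y,X)-1\bigr\}\Bigr].
\]
It is therefore enough to prove that
\begin{equation}\label{eq:pointwise}
|S(t-)\overline W(t,x)-1|\le M\left(\frac1{nh^d}+h^2\right).
\end{equation}
For a bounded measurable function $u$ on $[0,t)$, define
\[
\psi_u(y,e)=(1-e)\,\I\{0<y<t\}\,S(y-)u(y)-\int_{(0,t)}\I\{y\ge s\}\,u(s)\,G(ds).
\]
This expression is linear in $u$, and $|\psi_u|\le2\|u\|_\infty$.

\medskip
\noindent{\bf An exact identity.} Suppose that $\chi_t(w)>0$. On $[0,t)$, the step function $1/S_w$ jumps by $c_w(s)/(r_w(s)S_w(s))$ at $s$, and $c_w(0)=0$ almost surely because $C>0$. Integration by parts gives
\begin{equation}\label{eq:duhamel}
\frac{S(t-)}{S_w(t-)}-1=\sum_{0<s<t}\frac{S(s-)\,c_w(s)}{r_w(s)S_w(s)}-\int_{(0,t)}\frac{r_w(s)}{r_w(s)S_w(s)}\,G(ds).
\end{equation}
Multiply by $\chi_t(w)$, and write $c_w$ and $r_w$ in the numerators as sums over $k$. With $\hat u(s)=U_{t,s}(w)$, this yields
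\begin{equation}\label{eq:identity}
S(t-)W_t(w)-\chi_t(w)=\sum_{k\le n-1}w_k\,\psi_{\hat u}(\tY_k,\delta_k).
\end{equation}
When $\chi_t(w)=0$ both sides vanish, so \eqref{eq:identity} holds in all cases.

\medskip
\noindent{\bf A fixed integrand.} If $u:[0,t)\to[0,\beta]$ is deterministic and nondecreasing, then
\begin{equation}\label{eq:fixed}
\bigl|\E[K_h(x-X)\psi_u(\tY,\delta)]\bigr|\le2\beta C_0h^2.
\end{equation}
To see this, note first that $\E[\psi_u(\tY,\delta)\mid X=x]=0$. Indeed, by Assumption~\ref{hyp:ind} we have $1-\delta=\I\{Y\ge C\}$ almost surely, and both terms of $\psi_u$ have conditional mean
\[
\int_{(0,t)}\PP\{Y\ge s\mid X=x\}\,S(s-)u(s)\,G(ds).
\]
Next, each term is a mixture, of total mass at most $\beta$, of the indicators covered by Lemma~\ref{lem:smooth}. This is clear for the second term. For the first, write
\[
\I\{0<y<t\}\,S(y-)u(y)=\int_0^1\!\!\int_0^\beta\I\{0<y<t,\ S(y-)>a,\ u(y)>a'\}\,da'\,da,
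\]
and observe that the conditions on $y$ define an interval, because $S$ and $u$ are monotone. Integrating the bound of Lemma~\ref{lem:smooth} over the two mixtures proves \eqref{eq:fixed}.

\medskip
\noindent{\bf Deleting one observation.} Define $\hat u_k$ like $\hat u$, but with $w_k$ replaced by $0$. This function is nondecreasing, takes its values in $[0,\beta]$, and is independent of the $k$-th observation. So \eqref{eq:fixed} applies to it, conditionally on the other observations. By Proposition~\ref{prop:stab}, $\|\hat u-\hat u_k\|_\infty\le\beta w_k$, whence $|\psi_{\hat u}-\psi_{\hat u_k}|\le2\beta w_k$. Taking expectations in \eqref{eq:identity}, we obtain
\[
\bigl|S(t-)\overline W(t,x)-\E[\chi_t(w)]\bigr|\le\sum_{k\le n-1}\left(\frac{2\beta C_0h^2}{n}+2\beta\,\E[w_k^2]\right)
\le2\beta\left(C_0h^2+\frac{\bar g\|K\|_\infty}{nh^d}\right).
\]
Finally, Lemma~\ref{lem:mass} gives $0\le1-\E[\chi_t(w)]\le2q\le2/(\kappa nh^d)$. This proves \eqref{eq:pointwise}. \qed

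\end{document}
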